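\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rk}{rk}

\title{Exact learning and test theory: a proof by counting leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Moshkov's theorem on decision trees
over infinite binary information systems. The theorem determines when the
worst-case depth of trees that use proper hypotheses, with or without
attributes, is bounded, logarithmic, or linear in the dimension of the
problem. Our proof is based on one quantity, the number of leaves that a set of
elements can reach in a tree of attributes of a given depth. One induction with
this quantity gives both the constant and the logarithmic upper bounds. Another
gives the logarithmic lower bound for both types of trees, and removes a factor
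$\log\log n$ from the original statement. We also derive the partition of
information systems into seven complexity classes. The only result used without
proof is the Sauer--Shelah lemma.
\end{abstract}

\section{Introduction}\label{S1}

Decision trees are a common subject of test theory \cite{CY} and exact learning
\cite{Angluin}. Computing an attribute in the first theory amounts to a
membership query in the second, and checking a proper hypothesis amounts to a
proper equivalence query.

Moshkov \cite[Theorem 4]{M1} found how the depth of trees with proper
hypotheses grows over an arbitrary infinite binary information system. From
this he obtained seven complexity classes of such systems
\cite[Theorem 5]{M1}. His proof uses one algorithm for the constant upper
bound, a transformation that removes attributes from its trees, and a second
algorithm for the logarithmic upper bound. The lower bounds in the logarithmic
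case come from two further arguments in his earlier work.

We replace these five arguments by two short inductions. For a problem $z$, let
$N_d$ be the largest number of reachable leaves in a tree of depth $d$ that
asks only about attributes of $z$. We show the following.

\begin{itemize}
\item If minimal inconsistent systems have at most $r$ equations and
$N_t<(1+1/r)^t$, then $t$ proper hypotheses suffice to solve $z$.
\item If $t$ queries of any kind suffice to solve $z$, then
$N_d\le 2^t(3/2)^d$ for every $d$.
\end{itemize}

The maximum of $N_d$ over all problems either is bounded by a polynomial in $d$
or equals $2^d$. In the first case, the first statement gives constant depth.
In the second case, the second statement gives a logarithmic lower bound. The
first statement also gives logarithmic depth whenever the number of possible
solutions is polynomial in the dimension.

Section \ref{S2} fixes the terminology, and Section \ref{S3} describes earlier
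proofs and what we take from them. The two theorems are stated in Section
\ref{S4} and proved in Sections \ref{S5} and \ref{S6}. Section \ref{S7}
concludes.

\section{Basic Notions}\label{S2}

We work in the model of \cite{M1}. Throughout, $U=(A,F)$ is an \emph{infinite
binary information system}: $A$ is an infinite set and $F$ is an infinite set
of functions $A\to\{0,1\}$, the \emph{attributes}. We write
$\mathbb{N}=\{1,2,\ldots\}$, $\lnot\delta=1-\delta$, and
$B(f,\delta)=\{a\in B:f(a)=\delta\}$ for $B\subseteq A$. A \emph{system of
equations} is a finite set of equations $f(x)=\delta$ with $f\in F$ and
$\delta\in\{0,1\}$. It is \emph{consistent} if it has a solution in $A$.

A \emph{problem} of \emph{dimension} $n\in\mathbb{N}$ is a tuple
$z=(f_1,\ldots,f_n)$ of attributes. The task is to find
$z(a)=(f_1(a),\ldots,f_n(a))$ for an unknown $a\in A$. Put
$F(z)=\{f_1,\ldots,f_n\}$ and $z(B)=\{z(a):a\in B\}$. There are two kinds of
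\emph{queries}.

\begin{itemize}
\item An attribute $f\in F(z)$. Its answers are $f(x)=0$ and $f(x)=1$.
\item A \emph{hypothesis} $H=\{f_1(x)=\delta_1,\ldots,f_n(x)=\delta_n\}$. Its
answers are $H$ itself and the \emph{counterexamples} $f_i(x)=\lnot\delta_i$,
$i=1,\ldots,n$.
\end{itemize}

A hypothesis is \emph{proper} if it is consistent, that is, if it equals
$H_a=\{f_1(x)=f_1(a),\ldots,f_n(x)=f_n(a)\}$ for some $a\in A$.

A \emph{decision tree} is a finite rooted tree whose leaves carry tuples from
$\{0,1\}^n$ and whose other nodes carry queries, with one outgoing edge for
each answer. Its \emph{depth} is the largest number of queries on a path. It
\emph{solves $z$ on} $B\subseteq A$ if, whenever $a\in B$ satisfies all answers
on the path from the root to a leaf, this leaf carries $z(a)$. Thus depth $0$
suffices exactly when $|z(B)|\le1$. A tree of positive depth solves $z$ on $B$
exactly when, for each answer at the root, the subtree below this answer solves
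$z$ on the elements of $B$ that satisfy it. The word ``proper'' always refers
to $A$, even when we solve $z$ on a subset.

Consider the trees that solve $z$ on $A$. Let $h_U^{(4)}(z)$ be their minimum
depth when only proper hypotheses are allowed, and $h_U^{(5)}(z)$ their minimum
depth when attributes are allowed too; the superscripts are those of \cite{M1}.
Let $h_U^{(i)}(n)$ be the maximum of $h_U^{(i)}(z)$ over problems of dimension
at most $n$. Clearly, $h_U^{(5)}(n)\le h_U^{(4)}(n)$.

The \emph{rank} $\rk B$ of a set $B\subseteq A$ is defined inductively. It is
$0$ if all attributes are constant on $B$, in particular if $|B|\le1$. It is
$k+1$ if it is none of $0,\ldots,k$ and, for every $f\in F$, at least one of
$B(f,0)$ and $B(f,1)$ has rank at most $k$. The remaining sets have rank
$\infty$. In the language of \cite{M1}, $\rk B=k$ means that $(B,F)$ is a
$k$-information system. A finite set of attributes is \emph{independent} if
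every combination of their values occurs on $A$.

The classification uses four sets of information systems.

\begin{itemize}
\item $U\in\mathcal{R}$ if, for some $r\in\mathbb{N}$, $U$ is
\emph{$r$-reduced}: every consistent system has the same solutions as some
subsystem of at most $r$ equations.
\item $U\in\mathcal{D}$ if the sizes of independent sets are bounded. The
largest size is denoted by $I(U)$.
\item $U\in\mathcal{C}$ if $\rk A$ is finite.
\item $U\in\mathcal{I}$ if, for some $r\in\mathbb{N}$, $U$ is
\emph{$r$-i-reduced}: a system is consistent whenever all its subsystems of at
most $r$ equations are consistent.
\end{itemize}

\section{Previous Results}\label{S3}

Put $\Phi_k(n)=\sum_{j=0}^{k}\binom{n}{j}$, so that $\Phi_k(n)\le(n+1)^k$. As
in \cite{M1}, we need the Sauer--Shelah lemma.

\begin{theorem}[\cite{Sauer,Shelah}]\label{T1}
If no projection of a set $V\subseteq\{0,1\}^n$ to $k+1$ coordinates equals
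$\{0,1\}^{k+1}$, then $|V|\le\Phi_k(n)$. In particular,
$|z(A)|\le(n+1)^{I(U)}$ for $U\in\mathcal{D}$ and every problem $z$ of
dimension at most $n$.
\end{theorem}

The other results in this section are given for comparison and credit. In
learning theory, the rank is the Littlestone dimension \cite{Littlestone},
$I(U)$ is the VC dimension, and the least $r$ for which $U$ is $r$-i-reduced is
the dual Helly number, or strong consistency dimension.

Let $U$ be $r$-i-reduced. Balc\'azar, Castro, Guijarro, and Simon \cite{BCGS}
showed that $O(r\log|z(A)|)$ proper hypotheses suffice. The method, also used
in \cite{M1}, is to ask a proper hypothesis that follows every overwhelming
majority among the remaining tuples. It does not give a constant bound. For
$\rk A=k$, Chase and Freitag \cite{CF} obtained the bound $r^k$ from a lemma on
unions of classes and an induction with three cases, and Moshkov \cite{M1}
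obtained $2^{rk}-1$. These exponential bounds do not give the logarithmic one.
Hanneke, Livni, and Moran \cite{HLM} proved the bound $O(rk\log r)$, which
covers both cases, by an algorithm that maintains a weighted collection of
subclasses. Our Lemma \ref{L2} keeps the majority method of \cite{BCGS} and
changes only what is counted. It covers both cases with no weights and no
combining of trees.

Littlestone \cite{Littlestone} showed that a class of Littlestone dimension $d$
requires $d$ hypotheses. When attributes are also allowed, Moshkov uses the
bound $d/\log_2(2d)$, proved by counting leaves in the manner of Maass and
Tur\'an \cite{MT}; see \cite[Lemma 1]{M2}. Auer and Long \cite{AL} proved the
stronger bound $d\log_2(4/3)$. Our Lemma \ref{L3} gives their bound by a direct
induction.

The quantity $N_d$ is the tree shattering coefficient of Zhang and Chaudhuri
\cite{ZC} and the thicket shatter function of Bhaskar \cite{Bhaskar}; it is
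implicit in \cite{BPS}. Its growth, described in Lemma \ref{L1}, is known from
these works, and we include the proof. What we believe to be new is the use of
$N_t$ in the majority method, with $t$ equal to the number of queries that
remain, and the induction in Lemma \ref{L3}.

\section{Main Results}\label{S4}

The first theorem is Theorem 4 of \cite{M1} with a sharper item (b). There, the
lower bound on $h_U^{(5)}(n)$ is $\Omega(\log n/\log\log n)$. The sharper bound
can also be deduced from \cite{AL}.

\begin{theorem}\label{T2}
For every infinite binary information system $U$ and each $i\in\{4,5\}$, we
have $h_U^{(i)}(n)\le n$ for all $n\in\mathbb{N}$. Moreover:

(a) $h_U^{(i)}(n)=O(1)$ when $U\in\mathcal{C}\cap\mathcal{I}$.

(b) $h_U^{(i)}(n)=\Theta(\log n)$ when
$U\in(\mathcal{D}\setminus\mathcal{C})\cap\mathcal{I}$.

(c) $h_U^{(i)}(n)\ge n-1$ for infinitely many $n$ when
$U\in\mathcal{D}\setminus\mathcal{I}$.

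(d) $h_U^{(i)}(n)=n$ for all $n$ when $U\notin\mathcal{D}$.
\end{theorem}

The \emph{extended indicator vector} of $U$ records, by ones and zeros, which
of the sets $\mathcal{R}$, $\mathcal{D}$, $\mathcal{C}$, $\mathcal{I}$ contain
$U$. Systems with the same vector form a \emph{complexity class}. The second
theorem is Theorem 5 of \cite{M1}.

\begin{table}[h]
\caption{The seven complexity classes}\label{tab1}
\centering
\begin{tabular}{|l|cccc|l|}
\hline
 & $\mathcal{R}$ & $\mathcal{D}$ & $\mathcal{C}$ & $\mathcal{I}$
 & $h_U^{(4)}(n)$ and $h_U^{(5)}(n)$\\ \hline
$\mathcal{V}_1$ & 0 & 0 & 0 & 0 & $n$\\
$\mathcal{V}_2$ & 0 & 0 & 0 & 1 & $n$\\
$\mathcal{V}_3$ & 0 & 1 & 0 & 0 & $\ge n-1$ infinitely often\\
$\mathcal{V}_4$ & 0 & 1 & 0 & 1 & $\Theta(\log n)$\\
$\mathcal{V}_5$ & 0 & 1 & 1 & 0 & $\ge n-1$ infinitely often\\
$\mathcal{V}_6$ & 0 & 1 & 1 & 1 & $O(1)$\\
$\mathcal{V}_7$ & 1 & 1 & 0 & 1 & $\Theta(\log n)$\\ \hline
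\end{tabular}
\end{table}

\begin{theorem}\label{T3}
The extended indicator vectors of infinite binary information systems are
exactly the seven vectors in Table \ref{tab1}.
\end{theorem}

\section{Proof of Theorem \ref{T2}}\label{S5}

Fix a problem $z$ and an integer $d\ge0$. Consider complete binary trees of
depth $d$ in which every query is an attribute from $F(z)$, with repetitions
allowed. Each element of $A$ reaches one leaf of such a tree. For
$B\subseteq A$, let $N_d(B)$ be the maximum, over these trees, of the number of
leaves reached by elements of $B$. Then $N_0(\emptyset)=0$, $N_0(B)=1$ for
$B\neq\emptyset$, and
\begin{align}
N_{d+1}(B)&=\max_{f\in F(z)}\bigl(N_d(B(f,0))+N_d(B(f,1))\bigr),\label{E1}\\
N_d(B)&\le N_d(B_1)+\cdots+N_d(B_m)
 \quad\text{if }B\subseteq B_1\cup\cdots\cup B_m,\label{E2}\\
N_d(B)&\le|z(B)|.\label{E3}
\end{align}
Indeed, the two subtrees of the root can be chosen independently, a leaf
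reached from $B$ is reached from some $B_j$, and the leaf reached by $a$
depends only on $z(a)$.

\begin{lemma}\label{L1}
(a) If $\rk B\le k$, then $N_d(B)\le\Phi_k(d)$ for every problem and every $d$.

(b) If $\rk B\ge d\ge1$, then $N_d(B)=2^d$ for some problem of dimension
$2^d-1$.
\end{lemma}

\begin{proof}
Both items are proved by induction on $d$.

(a) If $d=0$ or $\rk B=0$, then $N_d(B)\le1$. Otherwise, every attribute splits
$B$ into a set of rank at most $k-1$ and another subset of $B$. By \eqref{E1}
and \eqref{E2},
\[
N_d(B)\le\Phi_{k-1}(d-1)+N_{d-1}(B)\le\Phi_{k-1}(d-1)+\Phi_k(d-1)=\Phi_k(d).
\]

(b) For $d=1$, take an attribute that is not constant on $B$. For $d\ge2$, some
attribute $f$ splits $B$ into two sets of rank at least $d-1$. Concatenate $f$
with the problems for these two sets and apply \eqref{E1}.
\end{proof}

\begin{lemma}\label{L2}
Let $U$ be $r$-i-reduced and $\lambda=1+1/r$. If $N_t(B)<\lambda^t$, then $z$
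is solved on $B$ by a tree of depth at most $t$ that uses only proper
hypotheses.
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$, the set $B$ is empty. Let
$N_{t+1}(B)<\lambda^{t+1}$. We may assume that $N_t(B)\ge\lambda^t$, since
otherwise depth $t$ already suffices.

Let $S$ be the system of all equations $f(x)=\delta$, $f\in F(z)$, such that
\[
N_t(B(f,\lnot\delta))<\lambda^t/r .
\]
By \eqref{E2}, no $r$ or fewer of these sets $B(f,\lnot\delta)$ cover $B$. So
any $r$ or fewer equations of $S$ have a common solution, and hence $S$ has a
solution $a\in A$.

Ask the proper hypothesis $H_a$. If it is confirmed, the problem is solved. A
counterexample $f(x)=\delta$ is violated by $a$, so it does not belong to $S$.
Therefore, by \eqref{E1},
\[
N_t(B(f,\delta))\le N_{t+1}(B)-N_t(B(f,\lnot\delta))
<\lambda^{t+1}-\lambda^t/r=\lambda^t ,
\]
and $t$ more proper hypotheses solve $z$ on $B(f,\delta)$.
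\end{proof}

\begin{lemma}\label{L3}
If a decision tree of depth at most $t$ solves $z$ on $B$, then
$N_d(B)\le2^t(3/2)^d$ for every $d$.
\end{lemma}

\begin{proof}
We use induction on $t+d$. If $d=0$ or the tree has no queries, then
$N_d(B)\le1$. Otherwise, consider the query at the root.

If it is an attribute $f$, then depth $t-1$ suffices on both $B(f,0)$ and
$B(f,1)$. By \eqref{E2}, $N_d(B)\le2\cdot2^{t-1}(3/2)^d$.

If it is a hypothesis, then, for each $f\in F(z)$, one of the equations
$f(x)=0$ and $f(x)=1$ is a counterexample. So depth $t-1$ suffices on one of
the sets $B(f,0)$ and $B(f,1)$. Depth $t$ suffices on the other, since it is a
subset of $B$. By \eqref{E1},
\[
N_d(B)\le(2^{t-1}+2^t)(3/2)^{d-1}=2^t(3/2)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
It is enough to bound $h_U^{(4)}$ from above and $h_U^{(5)}$ from below.

To see that $h_U^{(4)}(n)\le n$, let $B$ be the set of elements that satisfy
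the answers received so far. While $|z(B)|>1$, ask $H_b$ for some $b\in B$. A
confirmation, or a counterexample with no solution in $B$, ends the path. Any
other answer fixes an attribute of $z$ that was not constant on $B$. So at most
$n$ queries are made.

(a) Let $U$ be $r$-i-reduced and $\rk A=k$. Choose $t$ with
$(t+1)^k<(1+1/r)^t$. By Lemmas \ref{L1}(a) and \ref{L2}, $h_U^{(4)}(n)\le t$
for all $n$.

(b) Let $U$ be $r$-i-reduced and $t=\lfloor rI(U)\log_2(n+1)\rfloor+1$. By
\eqref{E3} and Theorem \ref{T1}, every problem of dimension at most $n$ has
\[
N_t(A)\le(n+1)^{I(U)}<2^{t/r}\le(1+1/r)^t .
\]
Lemma \ref{L2} gives $h_U^{(4)}(n)\le t$. Next, let
$d=\lfloor\log_2(n+1)\rfloor$. Since $\rk A=\infty$, Lemma \ref{L1}(b) provides
a problem of dimension at most $n$ with $N_d(A)=2^d$. Lemma \ref{L3} gives
$h_U^{(5)}(n)\ge d\log_2(4/3)$.

(c) Since $U\notin\mathcal{I}$, for infinitely many $n$ there is a minimal
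inconsistent system $S=\{f_1(x)=\delta_1,\ldots,f_n(x)=\delta_n\}$. Let
$z=(f_1,\ldots,f_n)$, and let $a_j\in A$ violate only the $j$th equation. The
tuples $z(a_1),\ldots,z(a_n)$ are distinct. Every attribute of $z$ has an
answer that is an equation of $S$. So does every proper hypothesis $H_a$,
because $a$ violates some equation of $S$. In a tree solving $z$, follow such
answers to a leaf. Each answer excludes only one $a_j$, and at most one $a_j$
can remain at the leaf. Hence $h_U^{(5)}(n)\ge n-1$.

(d) Let $z$ consist of $n$ independent attributes, and consider a tree of depth
less than $n$. Answer each attribute in agreement with the earlier answers, and
each hypothesis by a counterexample on an attribute that has not yet occurred
in an answer. At the leaf, some attribute has still not occurred. By
independence, both of its values are compatible with the answers, so the tree
does not solve $z$. Hence $h_U^{(5)}(n)\ge n$.
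\end{proof}

The proof of (a) also recovers the bound $O(rk\log r)$ of \cite{HLM} for proper
hypotheses. Indeed, for $s=\lceil2\log_2(4r)\rceil$ and $t=rks$, we have
$\Phi_k(t)\le(et/k)^k=(ers)^k<2^{sk}\le(1+1/r)^t$. For $h_U^{(5)}$ alone, the
proof in \cite{M1} gives the smaller constant $rk$.

\section{Proof of Theorem \ref{T3}}\label{S6}

One lemma excludes the vectors that are missing from Table \ref{tab1}, and
another realizes the rest.

\begin{lemma}\label{L4}
$\mathcal{C}\subseteq\mathcal{D}$,
$\mathcal{R}\subseteq\mathcal{D}\cap\mathcal{I}$, and
$\mathcal{R}\cap\mathcal{C}=\emptyset$.
\end{lemma}

\begin{proof}
A problem of $d$ independent attributes has $N_d(A)=2^d$. If
$U\in\mathcal{C}$, then Lemma \ref{L1}(a) bounds such $d$, so
$U\in\mathcal{D}$.

Let $U$ be $r$-reduced. In a system that sets independent attributes to $0$, no
equation can be dropped without changing the solutions. So $I(U)\le r$. Next,
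as in \cite{M1}, remove one equation from a minimal inconsistent system, reduce
the rest to at most $r$ equations, and put the removed equation back. The
result is an inconsistent subsystem, so $U$ is $(r+1)$-i-reduced.

Suppose that this $U$ also belongs to $\mathcal{C}$. By Theorem \ref{T2}(a),
there is $c$ with $h_U^{(4)}(z)\le c$ for all $z$. A proper hypothesis is
equivalent to at most $r$ of its equations, so the solution sets of at most
$r+1$ of its answers cover $A$. Following only these answers, we get
$|z(A)|\le(r+1)^c$. Distinct attributes of $z$ define distinct coordinate
functions on $z(A)$, so $|F(z)|\le2^{(r+1)^c}$ for all $z$. This is impossible,
since $F$ is infinite.
\end{proof}

We now identify an attribute with the set on which it equals $1$. The following
systems are, up to notation, those of \cite{M1}, except that $U_4$ is a variant
on the rational line.

\begin{center}
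\begin{tabular}{|l|l|l|}
\hline
 & Elements & Attributes\\ \hline
$U_1$ & $\mathbb{N}$ & all subsets\\
$U_2$ & $\{0,1\}^{\mathbb{N}}$ & coordinate functions\\
$U_3$ & $\mathbb{N}$ & singletons and rays $\{x:x\le q\}$, $q\in\mathbb{N}$\\
$U_4$ & $\mathbb{Q}$ & singletons and rays $\{x:x\le q\}$, $q\in\mathbb{Q}$\\
$U_5$ & $\mathbb{N}$ & singletons and blocks $\{1\},\{2,3\},\{4,5,6\},\ldots$\\
$U_6$ & $\mathbb{N}$ & singletons\\
$U_7$ & $\mathbb{N}$ & rays $\{x:x\le q\}$, $q\in\mathbb{N}$\\ \hline
\end{tabular}
\end{center}

\begin{lemma}\label{L5}
$U_j\in\mathcal{V}_j$ for $j=1,\ldots,7$.
\end{lemma}

\begin{proof}
We check Table \ref{tab1} column by column.

\emph{Column $\mathcal{D}$.} Binary digits in $U_1$ and coordinates in $U_2$
give independent sets of every size. In the other systems, any two attributes
are nested or disjoint, and hence not independent.

\emph{Column $\mathcal{R}$.} By Lemma \ref{L4}, $U_1,U_2\notin\mathcal{R}$. In
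$U_3,\ldots,U_6$, no condition can be dropped from the consistent system
$\{x\ne1,\ldots,x\ne n\}$. In $U_7$, it is enough to keep the strongest upper
and lower bounds on $x$, so $U_7$ is $2$-reduced.

\emph{Column $\mathcal{C}$.} By Lemma \ref{L4}, $U_1,U_2\notin\mathcal{C}$. In
$U_3$, $U_4$, and $U_7$, binary search among $1,\ldots,2^d$ gives a problem
with $N_d(A)=2^d$ for every $d$. So their rank is infinite by Lemma
\ref{L1}(a). In $U_5$, every attribute splits a block into two sets, one of
which has at most one element, so blocks have rank at most $1$. Thus, in $U_5$
and $U_6$, all sets $A(f,1)$ have rank at most $1$, and $\rk A\le2$.

\emph{Column $\mathcal{I}$.} Each of $U_1$, $U_3$, and $U_5$ has arbitrarily
large finite attributes $E$. The conditions $x\in E$ and $x\ne a$, $a\in E$,
form a minimal inconsistent system. So these three systems are not in
$\mathcal{I}$. By Lemma \ref{L4}, $U_7\in\mathcal{I}$. Finally, take a system
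of equations over $U_2$, $U_4$, or $U_6$ in which any two equations are
compatible. Over $U_2$, it is clearly consistent. Over $U_4$ or $U_6$, if it
contains a condition $x=a$, then $a$ is a solution. If it does not, then its
conditions of the forms $x\le q$ and $x>p$, if any, define an infinite set,
from which the other conditions remove finitely many points. So $U_2$, $U_4$,
and $U_6$ are $2$-i-reduced.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{L4}, every system in $\mathcal{R}$ has the vector $(1,1,0,1)$.
For a system outside $\mathcal{R}$, the inclusion
$\mathcal{C}\subseteq\mathcal{D}$ leaves only the first six rows of Table
\ref{tab1}. By Lemma \ref{L5}, all seven rows occur.
\end{proof}

\section{Conclusions}\label{S7}

We proved both main theorems of \cite{M1} without using the earlier
classification for attributes and arbitrary hypotheses. The constant and
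logarithmic cases follow from comparing the depth of decision trees, in each
direction, with the number $N_d$ of reachable leaves. Lemma \ref{L3} does not
require the hypotheses to be proper. Hence, for $U\notin\mathcal{C}$, the lower
bound $\Omega(\log n)$ also holds for trees with attributes and arbitrary
hypotheses, and every entry ``$\approx\log n$'' in Table 4 of \cite{M1} can be
replaced by $\Theta(\log n)$.

\end{document}
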